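# False-Name Manipulation in Weighted Voting Games with Divisible Weights is Undecidable for the Shapley–Shubik Index

Claude

*Autonomous unpublished manuscript*

## Abstract

A player in a weighted voting game may try to gain power by dividing her weight among false identities. Rey and Rothe proved that deciding whether she can succeed is PP-hard when the identities must have integer weights. We classify the problem when she may use any finite number of identities with arbitrary positive rational weights. It is NP-complete for the probabilistic Banzhaf index and PP-complete for the normalized Banzhaf index. For the Shapley–Shubik index it is undecidable. From an integer polynomial we compute a game in which the player has a beneficial split if the polynomial has an integer root, and strictly loses from every proper split otherwise. Consequently, no computable function of the game bounds the number of identities that a successful manipulation needs.

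## 1 Introduction

In a weighted voting game, a coalition wins when the total weight of its members reaches a quota. Power indices, above all those of Shapley and Shubik [SS54] and Banzhaf [Ban65, DS79], measure the players' influence and can be used to divide a payoff. They do not behave additively when weight is divided, so a player may profit from appearing under several names.

Bachrach and Elkind [BE08] asked how hard it is to recognize such an opportunity. Aziz et al. [ABEP11] proved NP-hardness for the Shapley–Shubik and the normalized Banzhaf index. Building on Faliszewski and Hemaspaandra [FH09], Rey and Rothe [RR13, RR14] proved PP-hardness for the Shapley–Shubik and the probabilistic Banzhaf index, with a matching upper bound when the new weights are given. They also raised the question of $\mathrm{NP}^{\mathrm{PP}}$-completeness. Kaczmarek and Rothe later obtained $\mathrm{NP}^{\mathrm{PP}}$-completeness results for control by adding and by deleting players [KR24, KR25]. Gafni, Lavi, and Tennenholtz [GLT21] studied how much power splitting can yield.

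The hardness results for splitting concern identities with integer weights. The manipulation itself makes sense for arbitrary weights, and Aziz et al. define it that way. They impose integrality when they turn to computation, and they point out that this loses generality [ABEP11, Section 5]. If weight stands for a divisible resource, the designer of a game needs to know whether any split is profitable, however fine it is.

We determine the complexity of this question for all three indices, with rational weights and no bound on the number of identities.

| Power index | Existence of a beneficial fractional split |
|---|---|
| probabilistic Banzhaf | NP-complete (Theorem 3.1) |
| normalized Banzhaf | PP-complete (Theorem 3.1) |
| Shapley–Shubik | undecidable, and r.e.-complete (Theorem 3.9) |

The last line is our main result. The input is still an ordinary finite game with integer weights, and the question is decidable for every given number of identities.

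We reduce from Hilbert's tenth problem. The overall strategy is to let an extremal inequality force a rigid structure whose integer parameters serve as unknowns. Hatami and Norine [HN11] used this strategy for graph homomorphism densities. Here the rigid structure is a large group of identities of equal weight, and the unknowns are the amounts by which a few heavy identities deviate from prescribed weights. A second task is specific to our problem: the power of these splits must converge to *exactly* the player's original power. We achieve this by an arithmetic construction of the game.

## 2 Preliminaries

A *weighted voting game* (WVG) $\mathcal G=(w,w_1,\dots,w_n;q)$ has a distinguished player, the *manipulator*, of integer weight $w\ge1$. The other players form the set $N=[n]=\{1,\dots,n\}$ and have nonnegative integer weights. For any vector $x$ we write $x(C)=\sum_{i\in C}x_i$. The quota is an integer with $0<q\le w+w(N)$. A coalition *wins* if its weight is at least $q$. A player is *pivotal* for a losing coalition if it wins once she joins.

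The *raw Banzhaf index* of a player counts the coalitions for which she is pivotal. Dividing it by the number of coalitions of the other players gives the *probabilistic Banzhaf index*. Dividing it by the sum of all raw indices gives the *normalized Banzhaf index*. The *Shapley–Shubik index* is the probability that she is pivotal for her predecessors in a uniformly random order.

The *deficit* of $C\subseteq N$ is $q-w(C)$. We call $C$ *critical* if its deficit lies in $[1,w]$, and *tight* if its deficit is $w$.

A *split* replaces the manipulator by $m\ge1$ identities, or *pieces*, with positive weights summing to $w$. It is *proper* if $m\geq 2$. Its *gain* is the total index of the pieces minus the manipulator's original index, and it is *beneficial* if the gain is positive. For a power index PI we consider the following problem.

> **PI-FractionalSplit**
>
> **Given:** A WVG with a distinguished player.
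>
> **Question:** Does this player have a beneficial split into some finite number of pieces of rational weight?

The winning coalitions after a split are determined by finitely many strict and weak linear inequalities with integer coefficients. Hence every real split is equivalent to a rational one, and for given $m$ the question is decidable by linear programming. In particular, the problem is recursively enumerable (r.e.).

Recall that PP consists of the sets $\{x\mid f(x)>g(x)\}$ with $f,g\in\#\mathrm P$. We use the theorem of Davis, Putnam, Robinson, and Matiyasevich.

**Theorem 2.1 ([Mat70]).** *The set of multivariate integer polynomials that have an integer root is r.e.-complete under computable many-one reductions.*

Following Owen [Owe72], we generate random orders by independent uniform arrival times in $[0,1]$. For a family of $M$ positive weights, let $X(p)$ be the weight that has arrived by time $p$. The *passage time* at level $\tau$ is $T(\tau)=\inf\{p\in[0,1]\mid X(p)\ge\tau\}$, where $\inf\emptyset=1$.

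If $0<\tau\le X(1)$, then $T(\tau)$ is the $K$th smallest arrival time, where $K$ depends only on the order of arrival. With $x^{\overline j}=x(x+1)\cdots(x+j-1)$, the moments of the beta distribution give

$$
\mathbb E\,T(\tau)^j=\frac{\mathbb E\,K^{\overline j}}{(M+1)^{\overline j}},\tag{1}
$$

$$
\mathbb E(2T(\tau)-1)^2=\frac1{M+1}+\frac{\mathbb E(2K-M-1)^2-1}{(M+1)(M+2)}\ \ge\ \frac1{M+2}.\tag{2}
$$

Throughout, $y$ abbreviates $2p-1$, and integrals without limits are over $[0,1]$.

## 3 The Complexity of Beneficial Fractional Splitting

We begin with the two Banzhaf indices, for which there are explicit criteria.

### 3.1 The Banzhaf Power Indices

**Theorem 3.1.** *FractionalSplit is NP-complete for the probabilistic Banzhaf index and PP-complete for the normalized Banzhaf index.*

**Proof.** Suppose first that some critical coalition $C$ has deficit $\theta<w$, and put $u=\min(\theta,w-\theta)$. Split into $2k$ pieces of weight $u/k$ and, if $w>2u$, a remainder of weight $w-2u$. Adjoin the remainder to $C$ if $\theta>w/2$. The resulting coalition needs exactly $k$ of the $2k$ equal pieces to win. Their total probabilistic index is therefore at least
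$$2^{-n-1}\cdot 2k\binom{2k-1}{k-1}2^{-(2k-1)},$$
which tends to infinity with $k$. Each other player has probabilistic index at most one, so the normalized index of the split tends to one. For large $k$ the split is thus beneficial for the probabilistic index. It is also beneficial for the normalized index, unless that index already equals one, that is, unless $w(N)<q\le w$.

Now suppose that all critical coalitions are tight. Then, for the purpose of winning, a proper subset of the pieces acts like the empty set. A split into $m$ pieces multiplies the probabilistic index by $m2^{1-m}\le1$.

Hence, for the probabilistic index, a beneficial split exists if and only if some critical coalition is not tight. This condition is in NP. It is NP-hard, since a SubsetSum instance $(a_1,\dots,a_n;t)$ with $t\le\sum a_j$ reduces to the game $(2,2a_1,\dots,2a_n;2t+1)$.

For the normalized index, continue to assume that all critical coalitions are tight, and let $c$ be their number. Let $A_1$ and $A_0$ be the total raw index of the players in $N$, counted over coalitions with and without the manipulator, respectively. The split changes her index from
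$$\frac{c}{c+A_1+A_0}\qquad\text{to}\qquad\frac{mc}{mc+A_1+(2^m-1)A_0}.$$
For $c>0$ this is an increase exactly if $(m-1)A_1>(2^m-1-m)A_0$. That holds for some $m\ge2$ if and only if $A_1>A_0$.

An upward closed family of subsets of $N$ has $\sum_C(2|C|-n)$ boundary edges in the cube, where the sum runs over its members. Therefore
$$A_1-A_0=\sum_{C\text{ critical}}(2|C|-n).$$
Apart from the case $w(N)<q\le w$, a beneficial split thus exists if and only if this sum, increased by $n2^n+1$ for each critical coalition that is not tight, is positive. This condition is in PP.

For hardness we use the following PP-hard problem [RR13, Corollary 3.2 and Lemma 3.3]. Given positive integers $a_1,\dots,a_t$ with sum $a$, and $1\le q_1,q_2<a$, do more subsets sum to $q_1$ than to $q_2$? By complementing subsets we may assume $q_1\le a/2\le q_2$, and the case $q_1=q_2$ is trivial.

Put $H_j=3^j(a+1)$, $w=1$, and $q=4(q_2+\sum H_j)+1$. For each $j$, take a pair of players of weights $4H_j$ and $4(H_j+a_j)$. Add two players of weights $1$ and $4(q_2-q_1)-1$. A critical coalition contains exactly one member of each pair, and both or neither of the last two players. In the first case it encodes a subset with sum $q_1$ and contributes $2$ to $A_1-A_0$. In the second it encodes a subset with sum $q_2$ and contributes $-2$. ∎

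### 3.2 The Shapley–Shubik Power Index

Let $\sigma(\theta,k)$ be the number of coalitions $C\subseteq N$ of size $k$ and deficit $\theta\in[w]$. We call $\sigma$ the *table* of the game, and put
$$\beta_k(p)=p^k(1-p)^{n-k},\qquad g_\theta=\sum_k\sigma(\theta,k)\beta_k .$$
For a given split, let $T_\theta$ be the passage time of its pieces at level $\theta$.

**Lemma 3.2.** *The gain of a split is $\sum_{\theta=1}^w\big(\mathbb E\,g_\theta(T_\theta)-\int g_\theta\big)$.*

**Proof.** Some piece is pivotal, with $C$ as its set of predecessors in $N$, exactly if $C$ has a deficit $\theta\in[w]$ and is the subset of $N$ present at time $T_\theta$. This has probability $\mathbb E\,\beta_{|C|}(T_\theta)$. Without splitting, $T_\theta$ is uniform. ∎

In many games every player with any power can manipulate. The next proposition shows where the difficult instances must lie.

**Proposition 3.3.** *Suppose that $w<q\le w(N)$, that a critical coalition exists, and that none is tight. Then there is a beneficial split into $n+1$ pieces.*

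**Proof.** All critical coalitions have size $1\le k\le n-1$. Integration by parts shows that $-\int\beta_k'(p)(1-p)p^n\,dp$ has the sign of $n(n-k)-k$, which is positive. So adding $(1-p)p^n$ to the distribution function of $T_\theta$ increases $\mathbb E\,\beta_k(T_\theta)$. By symmetry, so does subtracting $p(1-p)^n$.

Let $u$ be the least value of $\min(\theta,w-\theta)$ over the critical deficits. If $u<w/2$, take $n$ equal pieces of total weight $u+1/(2n)$ and one remainder. This makes the first change at level $u$, the second at level $w-u$, and no change at other critical levels. If $u=w/2$, take $n$ pieces of weight $w/(2n-1)$ and one remainder. This makes both changes at the only critical level. ∎

We now turn to the reduction. Lemmas 3.4 and 3.5 encode a Diophantine equation in moments of passage times. Lemma 3.6 turns these moments into an objective function on all splits. Lemmas 3.7 and 3.8 construct a game whose gain follows this objective.

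#### Encoding an equation in passage times

Let $a_1,\dots,a_M>0$ have sum $M\ge12$, and put $\Delta=\sum(a_i-1)^2$. Let $s_k$ be the sum of the first $k$ weights in a random order. For a level $\kappa\in[M/3,2M/3]$, put
$$K=\min\{k\mid s_k\ge\kappa\},\qquad K^+=\min\{k\mid s_k>\kappa\}.$$
The order *hits* $\kappa$ if $s_K=\kappa$, in which case $K^+=K+1$. Otherwise it *misses* $\kappa$, and $K^+=K$. Let $\xi$ be the probability of a miss. Reversing the order turns $K$ at level $\kappa$ into $M+1-K^+$ at level $M-\kappa$.

**Lemma 3.4.** *With absolute implied constants:*

*(a) $\mathbb E(K-\kappa)^2=O(\Delta+1)$.*

*(b) $|\mathbb EK-\kappa|\le2\xi+O((\Delta+1)/M)$.*

*(c) $\mathbb E(2K-M-1)^2\ge\Omega(\Delta)-O(1)$.*

*(d) $\xi\ge1/(3M)$, unless all $a_i$ equal one and $\kappa$ is an integer.*

**Proof.** For $u\in\mathbb R^M$ with sum zero, let $Z_k$ be its partial sums in the random order, and let $Z^*=\max_k|Z_k|$. Then $Z_k/(M-k)$, $k<M$, is a martingale, and
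$$\mathbb EZ_k^2=\frac{k(M-k)}{M(M-1)}\|u\|_2^2 .$$
Doob's inequality for $k\le M/2$, applied to the order and to its reverse, gives $\mathbb E(Z^*)^2=O(\|u\|_2^2)$.

(a) For $u_i=a_i-1$ we have $Z_k=s_k-k$, so $K$ and $K^+$ are within $Z^*+1$ of $\kappa$. This proves (a), also for $K^+$.

(b) Let $u$ be any vector with sum zero. Let $J\in\{K,K^+\}$ and $J'=\min(J,\lfloor5M/6\rfloor)$. By optional stopping, $Z_{J'}(M-\kappa)/(M-J')$ has mean zero. It differs from $Z_J$ by $O(Z^*|J-\kappa|/M)$. This is immediate if $J=J'$, and otherwise it follows from $|J-\kappa|\ge M/6$. By (a) and Cauchy–Schwarz,
$$|\mathbb EZ_J|=O\big(\|u\|_2\sqrt{\Delta+1}/M\big).$$
By reversal, the same bound holds for $|\mathbb EZ_{K-1}|$.

Taking $u_i=a_i-1$ gives $|\mathbb Es_K-\mathbb EK|=O((\Delta+1)/M)$. Next put $f_i=\max(a_i-2,0)$. The mean $\bar f$ of these numbers is at most $\Delta/M$, and $u_i=f_i-\bar f$ satisfies $\|u\|_2^2\le\Delta$. Hence the $f$-value of the $K$th piece has expectation
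$$\bar f+\mathbb E(Z_K-Z_{K-1})=O((\Delta+1)/M).$$
The overshoot $s_K-\kappa$ is zero on a hit, and at most two plus this $f$-value on a miss. This proves (b).

(c) Assume $\Delta>0$ and take $u_i=a_i-1$. For $M/4\le k\le3M/4$ we have $\mathbb EZ_k=0$ and $\mathbb EZ_k^2\ge3\Delta/16$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [Hoe63, Theorem 4]. Hence $\mathbb EZ_k^4\le4\Delta^2$.

By Hölder's inequality, the positive and negative parts of $Z_k$ both have mean $\Omega(\sqrt\Delta)$. By the Paley–Zygmund inequality, there is an absolute $c\in(0,1/8]$ such that each of the events $\pm Z_k>c\sqrt\Delta$ has probability at least $c$. Note that $\sqrt\Delta\le M$. Use $k=\lceil M/2-c\sqrt\Delta\rceil$ and the plus sign if $\kappa\le M/2$. Otherwise use $k=\lfloor M/2+c\sqrt\Delta\rfloor$ and the minus sign. In both cases $|K-M/2|\ge c\sqrt\Delta-1$ with probability at least $c$.

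(d) If all weights are one and $\kappa\notin\mathbb Z$, then $\xi=1$. Suppose that the weights are not all equal. Condition on a hit and on the set $A$ of the first $K$ pieces. The pieces in positions $K$ and $K+1$ are independent and uniform in $A$ and in its complement. They have different weights with probability at least $1/M$. Indeed, either every piece outside $A$ differs from some piece in $A$, or some piece outside $A$ differs from all pieces in $A$.

When these two weights differ, exchanging them produces a miss, and each miss arises in at most two such ways. Thus $(1-\xi)/M\le2\xi$. ∎

For $S\subseteq[r]$ write $\bar S=[r]\setminus S$. A *configuration* consists of $M$ positive weights with total $\eta$, together with levels $\tau_S\in[\eta/3,2\eta/3]$, $S\subseteq[r]$, such that
$$\tau_S=\tau_\emptyset+x(S)\ \text{ for some }x\in\mathbb R^r,\qquad\tau_S+\tau_{\bar S}=\eta .$$
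Let $V_S$ be the passage time of these weights at level $\tau_S$.

**Lemma 3.5.** *From a nonconstant integer polynomial $P$ one can compute an even $r\ge2$, positive integers $d$ and $M_0$, and polynomials $P_S\in\mathbb Q[p]$ with $P_S(1/2)=0$, such that $\Psi=\sum_S\mathbb E\,P_S(V_S)$ has the following properties.*

*(a) If $P$ has no integer root, then $\Psi\le0$ for every configuration with $M\ge M_0$.*

*(b) If $P$ has an integer root, then there is a $z\in\mathbb Z^r$ with sum zero such that, for all large even $M$, the configuration with equal weights and $\tau_S=\eta(1/2+z(S)/M)$ has $\Psi=1/(M+1)^{\overline d}$.*

**Proof.** Let $P$ have degree $e$ and homogenization $\hat P(t_0,\dots,t_s)$. The form
$$Q=t_0^2\,(t_0^{2e}-2\hat P^2)$$
has degree $d=2e+2$. At an integer point with $t_0\in\{0,1\}$, it equals one if $t_0=1$ and $P(t_1,\dots,t_s)=0$, and it is nonpositive otherwise.

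Identify $[r]$ with the set of triples $(i,l,\pm)$, where $0\le i\le s$ and $1\le l\le d$. Write each monomial of $Q$ as $t_{i_1}\cdots t_{i_d}$ with $i_1=i_2=0$, and replace it by $\prod_l z_{(i_l,l,+)}$. This gives a multilinear form $\tilde Q(z)$. Let $\mathcal S$ consist of $\emptyset$ and all sets $\{(i,l,+),(i,l',-)\}$, and put $S_0=\{(0,1,+)\}$.

Take $M_0=\max(12,2^{r+1})$. Rescale a configuration to total weight $M$, and write its levels as $\kappa_S=\kappa_\emptyset+z(S)$. Put
$$e_S=2\kappa_S-M=z(S)-z(\bar S),\qquad M_2=(M+1)(M+2).$$
We use $K_S$, $K_S^+$, $\xi_S$, and $\Delta$ as in Lemma 3.4, and let $\bar\xi$ be the average of the $\xi_S$. The configuration is *exact* if all weights are one and all $\kappa_S$ are integers. Implied constants may now depend on $P$, and they are computable from it.

*Ideal values.* The *ideal value* of an affine combination of moments is obtained by replacing each $\mathbb EV_S^j$ by $\kappa_S^{\overline j}/(M+1)^{\overline j}$. By (1), it is the true value in an exact configuration. On $[0,M]$, the function $k\mapsto k^{\overline j}/(M+1)^{\overline j}$ has first derivative $O(1/M)$ and second derivative $O(1/M^2)$. So Lemma 3.4(a) and (b) give, for each fixed combination,
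$$
|\text{true value}-\text{ideal value}|=O\big((\Delta+1+M\bar\xi)/M_2\big).\tag{3}
$$

*A penalty for inexactness.* By (1) and reversal,
$$\ell_S:=1-\mathbb EV_S-\mathbb EV_{\bar S}=\frac{1-\xi_S}{M+1}.$$
Define
$$\Pi=\mathbb E(2V_\emptyset-1)^2+\mathbb E(2V_{[r]}-1)^2-2^{1-r}\sum_S\ell_S .$$
By (2) and reversal, $M_2\Pi=W-2+2(M+2)\bar\xi$, where
$$W=\mathbb E\big[(2K_\emptyset-M-1)^2+(2K^+_\emptyset-M-1)^2\big].$$
On a hit the bracket is at least two, so $W\ge2-2^{r+1}\bar\xi$. Hence $M_2\Pi\ge M\bar\xi\ge0$. Lemma 3.4(c) also gives $M_2\Pi\ge\Omega(\Delta)-O(1)$. In an inexact configuration, Lemma 3.4(d) gives $M\bar\xi\ge2^{-r}/3$. A suitable convex combination of these bounds yields
$$
\Pi=\Omega\big((\Delta+1+M\bar\xi)/M_2\big)\quad\text{in every inexact configuration.}\tag{4}
$$

*The equation.* For $|J|=d$, the $d$-fold difference
$$\frac1{d!}\sum_{S\subseteq J}(-1)^{d-|S|}\,\mathbb EV_S^d$$
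has ideal value $\prod_{j\in J}z_j/(M+1)^{\overline d}$. So a linear combination $R_1$ of these differences has ideal value $\tilde Q(z)/(M+1)^{\overline d}$.

The quantity $U_S=\mathbb E(2V_S-1)^2-\ell_S$ has ideal value $e_S(e_S-2)/M_2$. Hence $R_2=U_{S_0}+\sum_{S\in\mathcal S}(U_S+U_{\bar S})$ has ideal value $\rho/M_2$, where
$$\rho=e_{S_0}(e_{S_0}-2)+2\sum_{S\in\mathcal S}e_S^2\ \ge\ -1 .$$
Since $z(S)=(e_S-e_\emptyset)/2$, both $z_{(0,1,+)}$ and $z_{(0,2,+)}$ are $O(\sqrt{\rho+2})$. Their product divides $\tilde Q$, and $|z_j|\le M$ for all $j$. Thus there is an integer $L_1\geq 1$ with
$$|\tilde Q(z)|/(M+1)^{\overline d}\le L_1(\rho+2)/M_2 .$$
The ideal value of $R_1-3L_1R_2$ is therefore at most
$$
2L_1(1-\rho)/M_2\ \le\ 4L_1/M_2.\tag{5}
$$

Set $\Psi=R_1-3L_1R_2-L_2\Pi$. By (3), (4), and (5), we can choose $L_2>0$ so that $\Psi\le0$ in every inexact configuration. This expression vanishes when all $V_S$ are replaced by $1/2$, so it has the required form.

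In an exact configuration, $z$ and $\rho$ are integral. If $e_S\ne0$ for some $S\in\mathcal S$, then $\rho\ge1$. Otherwise there are integers $t_i$ with $z_{(i,l,\pm)}=\pm t_i$ for all $l$, and $\rho=4t_0(t_0-1)$. So either $\rho\ge1$, and $\Psi\le0$ by (5), or else $t_0\in\{0,1\}$, $\rho=\Pi=0$, and $\Psi=Q(t)/(M+1)^{\overline d}$. Both assertions follow. ∎

#### An objective function on all splits

Fix the data of Lemma 3.5, and put
$$D=d+1,\quad B=20r,\quad b_j^*=3^{j-1}B,\quad w=b^*([r])+2,\quad\theta_S=b^*(S)+1 .$$
Let $\Theta$ consist of those of the numbers $B/2$, $\theta_S$, and $\theta_S\pm2$ that lie in $[1,w-1]$.

Our reference point consists of $r$ pieces of weights $b_j^*$, together with two units of weight that arrive at constant speed during $[0,1]$. The latter form an ocean in the sense of Milnor and Shapley [MS78]. Let $T^*_\theta$ be the passage times of this process.

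A split is *aligned* if it has pieces $b_j=b_j^*-x_j$ with $|x_j|\le5$ for $j\in[r]$, and its remaining *small* pieces have total weight $\eta\le5$. It is *regular* if moreover $\sum|x_j|<1$.

For an aligned split put $\tau_S=\theta_S-b(S)=1+x(S)$, so that $\tau_S+\tau_{\bar S}=\eta$. Let $V_S$ be the passage time of the small pieces at level $\tau_S$, and put
$$Y=\sum_S\mathbb E(2V_S-1)^{2D}.$$

Since $B>5r+6$, the small pieces matter at level $\theta_S$ only when the set of large pieces present is exactly $S$. At time $p$ this has probability $\pi_S(p)=p^{|S|}(1-p)^{r-|S|}$. Integration by parts therefore gives, for every polynomial $h$,
$$
\mathbb E\,h(T_{\theta_S})-\mathbb E\,h(T^*_{\theta_S})=\mathbb E\int_{1/2}^{V_S}h'\pi_S .\tag{6}
$$
In a regular split, $X(p)$ lies in $(\theta_S-2,\theta_S+2)$ whenever the set of large pieces present is $S$. So $T_\theta$ and $T_\theta^*$ then have the same law for all $\theta\in\Theta$ other than the $\theta_S$.

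**Lemma 3.6.** *One can compute polynomials $h_\theta\in\mathbb Z[p]$, $\theta\in\Theta$, positive on $[0,1]$, such that*
$$\Phi=\sum_{\theta\in\Theta}\big(\mathbb E\,h_\theta(T_\theta)-\mathbb E\,h_\theta(T_\theta^*)\big)$$
*has the following properties.*

*(a) Every split that is not regular has $\Phi\le-1$.*

*(b) If $P$ has no integer root, every regular split has $\Phi\le-Y$.*

*(c) If $P$ has an integer root, $\Phi/Y$ is unbounded above on the regular splits.*

**Proof.** It suffices to find rational polynomials, since we may clear denominators and add constants afterwards.

*Forcing alignment.* Let $G$ be the expected time that $X$ spends outside $\mathcal A=\bigcup_S[\theta_S-2,\theta_S+2)$. Each gap $[\theta,\theta')$ of this set contributes $\mathbb ET_{\theta'}-\mathbb ET_\theta$ to $G$. Put $\gamma=(2w)^{-w^2-2}$ and
$$\Phi_0=\frac1{r+1}-\mathbb ET_{B/2}-\frac G\gamma .$$
This has the form required of $\Phi$, with linear polynomials. It is zero on regular splits and nonpositive on aligned ones. We claim that $\Phi_0\le-1/(r(r+1))$ on all other splits. This is clear if $G\ge\gamma$, so assume $G<\gamma$.

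Call a piece heavy if its weight exceeds $1/w$. There are fewer than $w^2$ heavy pieces. Let the other pieces have total weight $v$. The part of their weight present at time $p$ has mean $pv$ and variance at most $1/4$.

Write an arbitrary subset sum of the split as $a+u$, where $a$ is the weight of a set of heavy pieces and $0\le u\le v$. The times $p\in[\frac1{2w},1-\frac1{2w}]$ with $|pv-u|\le1$ have measure at least $1/(2w)$. At each such time, Chebyshev's inequality gives $|X(p)-a-u|\le2$ with probability at least $\frac34(2w)^{-w^2}$. As $G<\gamma$, the interval $[a+u-2,a+u+2]$ must meet $\mathcal A$. Hence every subset sum is within $5$ of some $b^*(S)$.

Adding the pieces of weight at most $5$ one at a time shows that their total is at most $5$. Each other piece is within $5$ of $b^*(S)$ for a nonempty $S$. These sets are pairwise disjoint, since otherwise the sum of two pieces would produce a ternary digit two. They cover $[r]$, since the total weight is $w$. If there are $r'$ of them, then $\mathbb ET_{B/2}=1/(r'+1)$. Either $r'=r$ and the split is aligned, or $r'<r$ and the claim follows.

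*Aligned splits with small $Y$.* There is a computable $y_0>0$ such that an aligned split with $Y<y_0$ is regular and its small pieces form a configuration with $M\ge M_0$.

To see this, put $\zeta=1/(300r)$. For small $y_0$, each $V_S$ lies in $[1/2-\zeta,1/2+\zeta]$ with probability at least $0.9$. In particular, $0<\tau_S\le\eta$. By Markov's inequality, the weight of the small pieces arriving in this interval exceeds $20\zeta\eta$ with probability at most $0.1$. So the weight of the small pieces present at time $1/2$ is within $20\zeta\eta$ of $\tau_S$ with probability at least $0.8$.

The law of that weight is symmetric about $\eta/2$, whence $|\tau_S-\eta/2|\le20\zeta\eta$. This gives $\tau_S\in[\eta/3,2\eta/3]$ and $|x_j|\le200\zeta<1/r$. Finally, (2) and Jensen's inequality give $Y\ge(M+2)^{-D}$, so $M\ge M_0$ if $y_0$ is small enough.

*Inserting $\Psi$.* Choose $L\ge1$ with $(L-1)y_0\ge1+\sum_S\max_{[0,1]}|P_S|$. Let $h'_{\theta_S}$ be the Taylor polynomial of $P_S'/\pi_S$ at $1/2$ of degree $2D-2$, minus a large multiple of $y^{2D-1}$. The polynomial $y^{-2D}\int_{1/2}^p(2u-1)^{2D-1}\pi_S(u)\,du$ is positive on $[0,1]$. We can therefore choose the multiple so that, for some $L'$,
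$$P_S(p)-L'y^{2D}\ \le\ \int_{1/2}^ph'_{\theta_S}\pi_S\ \le\ P_S(p)-Ly^{2D}\qquad(0\le p\le1).$$
Let $\Phi_1$ be the contribution of these polynomials to $\Phi$. By (6), every aligned split satisfies
$$\Psi-L'Y\le\Phi_1\le\Psi-LY .$$
If $Y\ge y_0$, this gives $\Phi_1\le-1-Y$. If $Y<y_0$ and $P$ has no integer root, Lemma 3.5(a) gives $\Phi_1\le-Y$. As $\Phi_1$ is bounded over all splits, adding a large multiple of $\Phi_0$ yields (a) and (b).

For (c), take $z$ from Lemma 3.5(b). Use $M$ small pieces of weight $2/M$, and put $x_j=2z_j/M$. For large even $M$ this split is regular. Each $V_S$ is an order statistic of rank $M/2+O(1)$, so $Y=O(M^{-D})$ by the Chernoff bound. Since $\Psi=\Omega(M^{-d})$ and $D=d+1$, we get $\Phi/Y\to\infty$. ∎

#### Constructing the game

We first describe a large family of tables that belong to WVGs. Fix $0<\alpha<1/8$, and let $n$ be large. Put
$$b=\lfloor n^{1/10}\rfloor,\qquad L=\lfloor n/(\log n)^{3/4}\rfloor,\qquad\mathrm{cap}_k=2^{-n/(2\sqrt{\log n})}\binom nk .$$

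**Lemma 3.7.** *For all large $n$ there are sets $\mathcal P_k$ of positive integers, for $\alpha n\le k\le(1-\alpha)n$, with the following properties.*

*(a) For each integer $1\le x\le\mathrm{cap}_k$, the set $\mathcal P_k$ meets $[x-x/b,\,x]$. Thus, by greedy subtraction, $x$ is a sum of at most $1+\log_bx$ members of $\mathcal P_k$.*

*(b) Suppose that a table $\sigma$ is supported on these $k$, and that its entries $\sigma(\theta,k)$ are written as sums of members of $\mathcal P_k$, with at most $L$ summands altogether. Then $\sigma$ is the table of a WVG with manipulator weight $w$.*

**Proof.** Reserve $L$ players as *selectors*. Divide the others into *fine* blocks, one of each size $1,\dots,b^3$, and *coarse* blocks. Between $b$ and $2b$ of the coarse blocks are singletons, and the rest have size $b$.

A *pattern of size $k$* prescribes the number of players to be taken from each block: one from a single fine block, none from the other fine blocks, and $k-2$ in total from the coarse blocks. Let $\mathcal P_k$ consist of the numbers of coalitions that match such patterns. Each of these numbers is the size of a fine block times a product $\mu$ of binomial coefficients from the coarse blocks.

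(a) Using only full and empty coarse blocks, we can achieve $\mu=1$. This settles the case $x\le b^3$.

There are $n'\ge n-2L$ coarse players and $2^{o(L)}$ coarse count vectors. The values of $\mu$ sum to $\binom{n'}{k-2}=2^{-O(L)}\binom nk$, so one of them exceeds $\mathrm{cap}_k$. Move to its count vector from one with $\mu=1$, transferring one unit between blocks at a time. Each step multiplies $\mu$ by at most $b^2$. For $x>b^3$ we thus meet some $\mu\in[x/b^3,x/b]$. Combine it with the fine block of size $\lfloor x/\mu\rfloor$.

(b) Give the players of the $j$th block weight $(w+1)(n+1)^j$. Then different count vectors have weights differing by more than $w$. Let $W$ be the total weight of the blocks, and put $q=2(W+w)+1$.

For each summand of $\sigma(\theta,k)$, choose a corresponding pattern, say of weight $v$, and give one selector the weight $q-\theta-v$. Give unused selectors the weight $q$. A coalition without selectors is too light to be critical, and one with two selectors or an unused selector already wins. A coalition with exactly one used selector is critical if and only if it matches that selector's pattern. It then has size $k$ and deficit $\theta$. ∎

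We cannot make $g_\theta$ proportional to $h_\theta$. The next lemma provides enough agreement for our purpose. Its last condition says that the reference point has exactly the manipulator's original power.

**Lemma 3.8.** *For every $\varepsilon>0$ there are a WVG with manipulator weight $w$ and a rational $\lambda>0$ such that $g_\theta=0$ for $\theta\notin\Theta\cup\{w\}$ and the following hold.*

*(i) For $\theta\in\Theta$, the error $\delta_\theta=g_\theta/\lambda-h_\theta$ satisfies $\delta_\theta\le\varepsilon y^{2D}$ on $[0,1]$ and $\delta_\theta\ge-\varepsilon y^{2D}$ on $[\varepsilon,1-\varepsilon]$.*

*(ii) $\int g_w(p)\,p\,(1-p)^{-D-2}\,dp\le\varepsilon\lambda$.*

*(iii) $\sum_{\theta\in\Theta}\mathbb E\,g_\theta(T_\theta^*)=\sum_{\theta=1}^w\int g_\theta$.*

We first record a consequence of (i). For $1\le\theta<w$ and any split, Markov's inequality applied to $X(\varepsilon)$ and $w-X(1-\varepsilon)$ gives $\Pr[T_\theta\notin[\varepsilon,1-\varepsilon]]\le2w\varepsilon$. The same holds for $T_\theta^*$. Since $\delta_\theta\ge-h_\theta$, condition (i) implies
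$$
\mathrm{Err}:=\sum_{\theta\in\Theta}\big(\mathbb E\,\delta_\theta(T_\theta)-\mathbb E\,\delta_\theta(T_\theta^*)\big)=O(\varepsilon)\tag{7}
$$
for all splits, with a constant depending only on $P$.

**Proof of Lemma 3.8.** We may assume that $\varepsilon$ is small. Fix $\alpha\le\varepsilon/2$, small enough for Step 4 below, and let $n\to\infty$ through even integers. Implied constants may depend on $P$ and $\alpha$. A quantity is *negligible* if it is $O(n^{-c})$ for every fixed $c$.

Put $\nu=n+r$ and $s=\lfloor n^{1/3}\rfloor$. Let $\mathcal K$ be the set of integers $k\in[\alpha n,(1-\alpha)n]$ with $k\equiv n/2+i\pmod s$ for some $|i|\le D+r$. Our table will be supported on $\mathcal K$. Define
$$m_k=\int\beta_k=\frac1{(n+1)\binom nk},\qquad\Lambda=\operatorname{lcm}_{k\in\mathcal K}(1/m_k),\qquad\mathcal M=\Lambda^{-1}\mathbb Z .$$
As $\beta_k$ has integer coefficients, $\Lambda$ divides $\operatorname{lcm}(1,\dots,n+1)=2^{O(n)}$. Write $\Lambda=2^e\Lambda'$ with $\Lambda'$ odd, so that $2^e\le n+1$. Finally, set
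$$F_0=(n+2)\cdots(n+r),\qquad F=r\,2^e4^D(2D)!\,F_0,\qquad\lambda=4^DF\,2^{-\lfloor n/\sqrt{\log n}\rfloor}.$$
Note that $F=n^{O(1)}$ and $\lambda=2^{-o(n)}$.

A change of the table is *tiny* if it changes each $\sigma(\theta,k)$, $k\in\mathcal K$, by a uniformly negligible multiple of $\lambda\binom nk$, and changes no other entry. It then changes $g_\theta/\lambda$ and its first $2D$ derivatives negligibly on $[0,1]$.

*Step 1: Approximation.* Write $h_\theta=\sum_jc_jp^j$, and put $\tilde h(k)=\sum_jc_j\binom kj/\binom nj$. Then $\tilde h(k)=h_\theta(k/n)+O(1/n)>0$. For every residue $a$ modulo $s$,
$$s\sum_{k\equiv a}\tilde h(k)\binom nk\beta_k(p)=\sum_{\omega^s=1}\omega^{-a}\sum_jc_j(\omega p)^j(1-p+\omega p)^{n-j}.$$
The term $\omega=1$ is $h_\theta(p)$. For $\omega\ne1$ and $p\in[\alpha/2,1-\alpha/2]$ we have $|1-p+\omega p|\le1-\Omega(s^{-2})$. So the other terms and their first $2D$ derivatives are negligible there.

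For $\theta\in\Theta$ and $k\in\mathcal K$, start with the real entries
$$\sigma(\theta,k)=\frac{\lambda s}{2(D+r)+1}\,\tilde h(k)\binom nk .$$
This averages the above identity over $2(D+r)+1$ residues and discards the positive terms with $k\notin[\alpha n,(1-\alpha)n]$. By the Chernoff bound, the discarded terms and their first $2D$ derivatives are negligible on $[2\alpha,1-2\alpha]$. The retained terms are negligible outside $[\alpha/2,1-\alpha/2]$. Hence:

> (∗) On $[0,1]$, $\delta_\theta$ is bounded above by a negligible quantity. On $[2\alpha,1-2\alpha]$, $\delta_\theta$ and its first $2D$ derivatives are negligible.

Tiny changes preserve (∗) and keep these entries between $0$ and $\mathrm{cap}_k$.

Replace each entry by the sum of the first $\lceil\log n\rceil$ greedy summands of its integer part, as in Lemma 3.7(a). Then round up to a multiple of $4^DF$, using $O(1)$ further summands. This change is tiny. The table now uses $O(n^{2/3}\log n)$ summands.

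*Step 2: Exact agreement at $p=1/2$.* We use the following interpolation twice. Let $l\in\{n,\nu\}$, put $A=l/2-D$, and let $z\in\mathbb Z[y]$ have degree at most $2D$. Let $R(y)$ be the truncation of $(1-y^2)^{-A}z(y)$ to degree $2D$. Then
$$
E=(p(1-p))^AR(y)\ \equiv\ 4^D2^{-l}z(y)\pmod{y^{2D+1}}.\tag{8}
$$
Moreover, $E$ is an integer combination of the polynomials $p^j(1-p)^{l-j}$ with $|j-l/2|\le D$. Its coefficients are at most $n^{O(1)}$ times the largest coefficient of $z$ in absolute value.

The coefficients of $y^0,\dots,y^{2D}$ in $\lambda h_\theta-g_\theta$ belong to $F4^D2^{-n}\mathbb Z$. By (∗), they are negligible multiples of $\lambda$. By (8) with $l=n$, a tiny change of $O(1)$ entries makes them zero. All entries remain multiples of $F$.

From now on $y^{2D}$ divides each $\delta_\theta$. Together with (∗) and Taylor's theorem, this gives (i) for large $n$.

*Step 3: Removing a power of two from a denominator.* Put
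$$\Gamma=\sum_{\theta\in\Theta}\Big(\mathbb E\,g_\theta(T^*_\theta)-\int g_\theta\Big).$$
Condition (iii) asks for $\int g_w=\Gamma$, and $\int g_w$ will lie in $\mathcal M$. We therefore arrange that $\Gamma\in\mathcal M$.

On each half of $[0,1]$, the distribution function of $T_\theta^*$ is an integer combination of the $\pi_S$. We also have
$$
\int_0^{1/2}p^a(1-p)^{\nu-1-a}\,dp=\frac{a!\,(\nu-1-a)!}{\nu!}\cdot2^{-\nu}\sum_{j>a}\binom\nu j .\tag{9}
$$
Applying this to $\mathbb E\,\beta_k(T_\theta^*)=-\int\beta_k'(p)\Pr[T^*_\theta\le p]\,dp$ shows that this number is an integer multiple of $2^{-\nu}k!(n-k)!/\nu!=2^{-\nu}m_k/F_0$.

Put $\mathcal D=4^D2^{-\nu}\mathbb Z$. Since all entries are multiples of $F$, we get $\Gamma\in(r/\Lambda')\mathcal D$. As $\Lambda'$ is odd,
$$\Gamma\in rz_0+\mathcal M\quad\text{for some }z_0\in\mathcal D .$$

Choose $k\in\mathcal K$ with $k=n/4+O(s)$, and define
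$$H=\frac{\nu!}{k!\,(\nu-1-k)!},\qquad I(p)=H\int_0^p\beta_k(u)(1-u)^{r-1}\,du,\qquad t=I(1/2).$$
By (9), $1-t=2^{-\nu}\sum_{j\le k}\binom\nu j$.

For $i=1,2$, let $Q_i$ be the product of the primes in $(0.8\nu/i,\ \nu/i)$. By the prime number theorem, $Q_i=2^{\Omega(n)}$. For such a prime $\ell$, write $\nu=i\ell+a$, where $0<a\le k<\ell$. Counting multiples of $\ell$ in the three factorials shows that $\ell$ divides $H$. From $(1+X)^\nu\equiv(1+X^\ell)^i(1+X)^a\pmod\ell$ and Fermat's little theorem,
$$\sum_{j\le k}\binom\nu j\equiv2^a\equiv2^{\nu-i}\pmod\ell .$$
Consequently,
$$
Q_1Q_2\mid H,\qquad t-\tfrac12\in2^{-\nu}Q_1\mathbb Z,\qquad t-\tfrac34\in2^{-\nu}Q_2\mathbb Z .\tag{10}
$$

Let $x_i$ be a multiple of $F/Q_i$ nearest to $-4z_0$, and put
$$x=x_1-x_2,\qquad v=\tfrac12x_1-\tfrac34x_2,\qquad z_1=v-z_0-xt .$$
These numbers have four properties.

- The numbers $|x|$, $|v-z_0|$, and hence $|z_1|$ are at most $2^{-\Omega(n)}$.
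- By (10), $xt-v=x_1(t-\frac12)-x_2(t-\frac34)$ lies in $\mathcal D$. Hence $z_1\in\mathcal D$.
- By (10), $xH\in F\mathbb Z$.
- We have $v\in\mathcal M$. Indeed, $F/(4Q_i)$ is an integer multiple of $F_0/H$, which is an integer multiple of $m_k$.

Now
$$x\,(I(p)-t)=xH\,2^{-\nu}\int_0^y(1+u)^k(1-u)^{\nu-1-k}\,du .$$
Since $4^D(2D)!$ divides $F$, the coefficients of this polynomial up to $y^{2D}$ lie in $\mathcal D$. Their absolute values are at most $2^{-\Omega(n)}$. By (8) with $l=\nu$, choose $E\equiv z_1-x(I-t)\pmod{y^{2D+1}}$. Add to $g_1$ the polynomial
$$f=\frac{(xI+E)'}{(1-p)^{r-1}}=xH\beta_k+\frac{E'}{(1-p)^{r-1}} .$$
This is an integer combination of $\beta_k$ and of the $\beta_j$ with $|j-n/2|\le D+r$. The change is tiny because $\lambda=2^{-o(n)}$. Also $y^{2D}$ divides $f$, so (i) is preserved.

The time $T_1^*$ is the minimum of $1/2$ and $r$ independent uniform variables, and $f(1/2)=0$. So $\Gamma$ changes by
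$$r\int_0^{1/2}f(p)(1-p)^{r-1}\,dp-\int f\ =\ r(xt+z_1)-\int f\ =\ -rz_0+rv-\int f .$$
The last two terms belong to $\mathcal M$. Hence now $\Gamma\in\mathcal M$.

*Step 4: The tight coalitions.* For the split into a single piece, $\Phi+\mathrm{Err}=-\Gamma/\lambda$. By Lemma 3.6(a) and (7), we have $1/2\le\Gamma/\lambda\le c_P$, where $c_P$ depends only on $P$.

List $\mathcal K$ as $k_1<\dots<k_J$, and put $\Lambda_j=\operatorname{lcm}(1/m_{k_1},\dots,1/m_{k_j})$. Since $k_j-k_{j-1}\le s$, we have $\Lambda_j/\Lambda_{j-1}\le n^s$. The number $m_{k_j}$ generates $\Lambda_j^{-1}\mathbb Z$ modulo $\Lambda_{j-1}^{-1}\mathbb Z$. Working down from $j=J$, we can therefore find integers $\sigma(w,k_j)$ with
$$\Gamma=\sum_j\sigma(w,k_j)\,m_{k_j},\qquad0\le\sigma(w,k_j)<\Lambda_j/\Lambda_{j-1}\quad(j\ge2).$$
This is (iii).

As $m_k=2^{-\Omega(n)}$ on $\mathcal K$, the terms with $j\ge2$ sum to a negligible multiple of $\lambda$. So $\sigma(w,k_1)=(1+o(1))\Gamma/m_{k_1}$, and all new entries lie between $0$ and $\mathrm{cap}_k$.

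Uniformly for $k\in\mathcal K$,
$$\int\beta_k(p)\,p\,(1-p)^{-D-2}\,dp=(1+o(1))\,m_k\,\frac kn\Big(1-\frac kn\Big)^{-D-2}.$$
Since $k_1/n\to\alpha$, the integral in (ii) is at most $\big(c_P\,\alpha(1-\alpha)^{-D-2}+o(1)\big)\lambda$. This gives (ii) if $\alpha$ was chosen small enough.

*Step 5: Counting summands.* Steps 2 and 3 changed $O(1)$ entries. Expand these entries and $\sigma(w,k_1)$ afresh by Lemma 3.7(a), using $O(n/\log n)$ summands. The other entries of Step 4 need at most $J+\log_b\Lambda=O(n/\log n)$ summands. Together with those from Step 1, this is fewer than $L$. Lemma 3.7(b) supplies the game. ∎

We can now prove the main result.

**Theorem 3.9.** *From an integer polynomial $P$ one can compute a WVG with the following properties for the Shapley–Shubik index.*

*(a) If $P$ has an integer root, the manipulator has a beneficial split with rational weights.*

*(b) If $P$ has no integer root, every proper split with real weights has negative gain.*

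*Hence ShapleyShubik-FractionalSplit is r.e.-complete, and in particular undecidable.*

**Proof.** We may assume that $P$ is nonconstant, by multiplying it by $1+t_1^2$ if necessary. Take the polynomials of Lemma 3.6 and a game from Lemma 3.8, with a rational $\varepsilon<1/8$ to be chosen. All implied constants below are computable from $P$ and independent of $\varepsilon$ and of the game. By Lemma 3.2 and (iii), every split satisfies
$$
\mathrm{gain}/\lambda=\Phi+\mathrm{Err}+\mathbb E\,g_w(T_w)/\lambda .\tag{11}
$$

For a split into $m\ge2$ pieces, $T_w$ is the last arrival time and has density $mp^{m-1}$. Since $\sum_{m\ge2}m^{D+1}p^{m-2}=O((1-p)^{-D-2})$, condition (ii) gives
$$
0\le\mathbb E\,g_w(T_w)/\lambda=O(\varepsilon m^{-D}).\tag{12}
$$
By Lemma 3.6(a), (7), and (12), a proper split that is not regular has $\mathrm{gain}/\lambda\le-1+O(\varepsilon)$.

For a regular split, (6) gives $\mathrm{Err}=\sum_S\mathbb E\,G_S(V_S)$, where
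$$G_S(p)=\int_{1/2}^p\delta_{\theta_S}'\pi_S=\delta_{\theta_S}(p)\,\pi_S(p)-\int_{1/2}^p\delta_{\theta_S}\pi_S' .$$
On $[\varepsilon,1-\varepsilon]$, condition (i) gives $|G_S|=O(\varepsilon)\,y^{2D}$. The two remaining intervals have length $\varepsilon$. On them, $|y|\ge3/4$ and $-h_{\theta_S}\le\delta_{\theta_S}\le\varepsilon$, so that $-O(1)\le G_S\le O(\varepsilon)$. Therefore
$$
-O(Y)\le\mathrm{Err}\le O(\varepsilon Y).\tag{13}
$$
A regular split has $0<\tau_S<\eta$ and $m=M+r\ge M+2$. So (2) gives $Y\ge m^{-D}$.

If $P$ has no integer root, then Lemma 3.6(b) and (11)–(13) show that every regular split has
$$\mathrm{gain}/\lambda\le(-1+O(\varepsilon))\,Y .$$
Choose $\varepsilon$ so small that this bound and the bound for the other proper splits are both negative. This proves (b).

If $P$ has an integer root, then (11)–(13) give $\mathrm{gain}/\lambda\ge\Phi-O(Y)$ for regular splits. By Lemma 3.6(c), this is positive for some split, which we may take to be rational. This proves (a).

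It remains to compute the game. The polynomials $h_\theta$ and the number $\varepsilon$ are computable from $P$. For a given game and rational $\lambda$, the conditions of Lemma 3.8 are decidable: (i) consists of univariate polynomial inequalities, the integral in (ii) is a computable rational number or diverges, and (iii) is an equality of rational numbers. So we enumerate games and values of $\lambda$ until the conditions hold. Lemma 3.8 guarantees that the search ends.

Completeness now follows from Theorem 2.1, since the problem is r.e. ∎

**Corollary 3.10.** *For the Shapley–Shubik index:*

*(a) No computable function of a WVG bounds the least number of pieces in a beneficial fractional split, in all games where one exists.*

*(b) It is undecidable whether the weights and the quota of a given WVG can be multiplied by a common positive integer so that the manipulator has a beneficial split into some number of pieces of integer weight.*

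**Proof.** A bound as in (a) would decide the problem of Theorem 3.9, since that problem is decidable for each given number of pieces. For (b), clear the denominators of a rational split. ∎

## 4 Conclusions and Open Questions

We have classified false-name manipulation with divisible weights and an unbounded number of identities for the three standard power indices. The problem is NP-complete for the probabilistic Banzhaf index, PP-complete for the normalized Banzhaf index, and undecidable for the Shapley–Shubik index. For the last index, therefore, no algorithmically checkable criterion characterizes the players who cannot gain by splitting. These results do not address the $\mathrm{NP}^{\mathrm{PP}}$ question of Rey and Rothe, which concerns integer splits at a fixed scale.

Our games use tight coalitions. By Proposition 3.3, difficult instances need them unless the manipulator wins alone or is a veto player. Is the problem decidable for all games without tight coalitions? Our quota is also part of the construction, and we do not know whether undecidability persists under the simple majority quota. Finally, we have considered one designated player. Is it decidable whether a game admits a beneficial fractional split for at least one of its players?
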